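\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newcommand{\BR}{\mathbb R}
\newcommand{\MP}{\mathbb P}
\newcommand{\MQ}{\mathbb Q}
\newcommand{\EE}{\mathbf E}
\newcommand{\CH}{\mathcal H}
\newcommand{\CW}{\mathcal W}
\newcommand{\CF}{\mathcal F}
\newcommand{\CE}{\mathcal E}
\newcommand{\md}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\title[TCI and discontinuous diffusion coefficients]{Transportation Cost Inequalities for Competing Brownian Particles and Diffusions with Piecewise Constant Coefficients}
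\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that the joint law of the trajectories of a finite system of competing Brownian particles satisfies Talagrand's quadratic transportation inequality in the uniform norm if and only if the diffusion coefficients do not depend on the rank. Otherwise, the transportation inequalities of all orders $p>1$ fail. The same dichotomy holds for every nondegenerate diffusion whose coefficients are constant on the cells cut out by finitely many hyperplanes. In particular, skew Brownian motion with parameter other than $0$, $1/2$, $1$ violates Talagrand's inequality in this norm. In the positive direction, for bounded mean-field coefficients that are Lipschitz in the relative rank, with volatilities bounded below and initial positions close to a bounded density, we prove Talagrand's inequality for $N$ particles with a dimension-free constant and an additive error $O(N^{-1/6})$. This gives dimension-free Gaussian concentration.
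\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $(E,d)$ be a Polish space and let $p\ge1$. Two Borel probability measures $\MP,\MQ$ on $E$ can be compared through their Wasserstein distance or their relative entropy:
$$
\CW_p(\MP,\MQ):=\inf\bigl\{(\EE\, d(\xi,\xi')^p)^{1/p}:\ \xi\sim\MP,\ \xi'\sim\MQ\bigr\},\qquad
\CH(\MQ\mid\MP):=\int\log\frac{\md\MQ}{\md\MP}\,\md\MQ .
$$
The entropy is infinite unless $\MQ\ll\MP$.

\begin{defn}
We write $\MP\in T_p(C)$, and say that $\MP$ obeys a \emph{transportation cost-information (TCI) inequality of order $p$}, if $\CW_p(\MP,\MQ)^2\le2C\,\CH(\MQ\mid\MP)$ for all $\MQ$.
\end{defn}

These inequalities go back to Marton \cite{Marton} and Talagrand \cite{Tal}. The inequality $T_1$ is equivalent to Gaussian concentration of Lipschitz functions \cite{BG}. The inequality $T_2$ is equivalent to Gaussian concentration of all powers $\MP^{\otimes n}$, uniformly in $n$ \cite{Gozlan}. On path space, $T_2$ is known for Brownian motion \cite{FU} and for diffusions with Lipschitz or dissipative coefficients \cite{CG,DGW,Pal,Ust}. Irregular drifts are treated in \cite{BMT,BT,SYZ}, with a continuous diffusion coefficient. Boufoussi and Mouchtabih \cite{BM} treat a class of equations involving local time, and point out that $T_2$ is open for skew Brownian motion.

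Our starting point is the note \cite{PSa} of Pal and Sarantsev on \emph{competing Brownian particles}, whose drift and diffusion coefficients are determined by their ranks. Such a system can be observed in two ways: one can follow the \emph{ranked} particles, or the \emph{named} ones. Improving on \cite{Pal,PSh}, they prove a dimension-free $T_2$ inequality for the ranked particles with arbitrary coefficients. For the named particles they need monotone drifts and \emph{equal} diffusion coefficients. The result of \cite{BMT} for general drifts does not allow the diffusion coefficients to depend on the rank either. In the equity market models that motivate the subject \cite{BFK}, however, the named particles are the stocks, and volatility does depend on rank.

We settle whether equal diffusion coefficients are needed. They are: if two of them differ, however slightly, the named particles satisfy no TCI inequality of any order $p>1$. This is a case of a general theorem on diffusions with piecewise constant coefficients, which also answers the question of \cite{BM} for the uniform norm. We then show that in the mean-field regime $T_2$ fails only by an additive error, which vanishes as the number of particles grows.

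The failure is not caused by heavy tails or by a gap in the support. These laws have Gaussian tails and charge every ball around a path with the right starting point. Nor would it be enough to show that the synchronous coupling is inefficient, since all couplings, adapted or not, must be excluded. The obstruction is the following. Let $A(T)$ be the time spent on one side of the discontinuity. Its gradient, as a function of the path, is a local time. We construct functionals $G$ which tend to zero and yet have almost the same gradient as $A(T)$. Then $A(T)-G$ is far from constant while its gradient is almost zero, and a TCI inequality of order $p>1$ forbids this.

\subsection{Notation}
The Euclidean norm is $|\cdot|$. We fix $T>0$ and equip $C([0,T],\BR^d)$ with the norm $\norm{x}:=\max_{t\le T}|x(t)|$, as in \cite{PSa}. All Wasserstein distances refer to this norm, and all initial conditions are deterministic. The local time $L^y$ of a continuous martingale $D$ is normalized by $\md|D-y|=\sgn(D-y)\,\md D+\md L^y$. We use \cite[Chapter VI]{RY} for standard facts on local times. The letters $c,C$ denote positive constants which may change from line to line.

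\subsection{TCI inequalities for competing Brownian particles}
Let $N\ge2$. For $x\in\BR^N$, let $r_i(x)$ be the rank of $x_i$ among the coordinates of $x$, counted from below, with ties resolved by the index. Put $r(x):=(r_1(x),\dots,r_N(x))$ and $F_x(y):=N^{-1}\#\{i:x_i\le y\}$.

\begin{defn}
Given $g_1,\dots,g_N\in\BR$ and $\sigma_1,\dots,\sigma_N>0$, the system of \emph{competing Brownian particles} started at $x$ is the solution $X=(X_1,\dots,X_N)$ of
\begin{equation}\label{eq:CBP}
\md X_i(t)=g_{r_i(X(t))}\,\md t+\sigma_{r_i(X(t))}\,\md W_i(t),\qquad X(0)=x,
\end{equation}
where $W_1,\dots,W_N$ are independent standard Brownian motions.
\end{defn}

Weak existence and uniqueness are due to Bass and Pardoux \cite{BP}. The following assumption describes the mean-field regime. It is used only in part (b) of Theorem~\ref{thm:CBP}.

\begin{asmp}\label{asmp}
For a constant $K\ge1$ and all admissible $k$,
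$$
K^{-1}\le\sigma_k\le K,\qquad|g_k|\le K,\qquad|\sigma_{k+1}-\sigma_k|\le K/N,\qquad g_{k+1}-g_k\le K/N.
$$
Moreover, $\int_\BR(F_x-F^0)^2\,\md y\le K/N$ for some $K$-Lipschitz distribution function $F^0$.
\end{asmp}

This covers $\sigma_k=\sigma(k/N)$ and $g_k=g(k/N)$ for Lipschitz functions $\sigma>0$ and $g$ on $[0,1]$, as well as all bounded nonincreasing drifts. The condition on $x$ holds if all initial gaps are at least $1/(KN)$. For an independent sample from a $K$-Lipschitz $F^0$, it holds with probability at least $1-K^{-1}\int F^0(1-F^0)\,\md y$.

\begin{thm}\label{thm:CBP}
Let $\MP$ be the law of the solution of \eqref{eq:CBP} on $C([0,T],\BR^N)$.

\smallskip
(a) For every $N\ge2$, $T>0$, initial point and drift coefficients, the following are equivalent:
\begin{itemize}
\item[(i)] $\MP\in T_2(C)$ for some $C<\infty$;
\item[(ii)] $\MP\in T_p(C)$ for some $p>1$ and $C<\infty$;
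\item[(iii)] $\sigma_1=\dots=\sigma_N$.
\end{itemize}

(b) Under Assumption~\ref{asmp}, there is a constant $C$, depending only on $K$ and $T$, such that
\begin{equation}\label{eq:defect}
\CW_2(\MP,\MQ)^2\le C\bigl(\CH(\MQ\mid\MP)+N^{-1/6}\bigr)\quad\text{for all }\MQ,
\end{equation}
and such that $\MP\in T_1(C)$.
\end{thm}

Under Assumption~\ref{asmp}, therefore, every $1$-Lipschitz functional of the $N$ named trajectories deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2C)}$, whatever $N$ is. By part (a), the additive term in \eqref{eq:defect} cannot be removed when the $\sigma_k$ are not all equal. The closest earlier result is the propagation of chaos estimate of Kolli and Shkolnikov \cite[Theorem 1.6]{KS}. For smooth coefficients and independent initial positions, it places $\MP$ within a bounded $\CW_2$ distance of a product measure.

Part (a) follows from our main theorem. Take finitely many distinct hyperplanes $H_j=\{D_j=0\}$ in $\BR^d$, $d\ge1$, where $D_j(x)=n_j\cdot x-c_j$ and $|n_j|=1$. The connected components of $\BR^d\setminus\bigcup_jH_j$ are called \emph{cells}. Let $b$ be a vector field and $a$ a field of symmetric positive definite matrices, both measurable, taking finitely many values, and constant on each cell. By \cite{BP}, the equation
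\begin{equation}\label{eq:SDE}
\md X(t)=b(X(t))\,\md t+a(X(t))^{1/2}\,\md W(t),\qquad X(0)=x,
\end{equation}
has a weak solution, unique in law. It spends zero time on the hyperplanes.

\begin{thm}\label{thm:main}
Let $\MP$ be the law of the solution of \eqref{eq:SDE} on $C([0,T],\BR^d)$.

\smallskip
(a) If $a$ has the same value on all cells, then $\MP\in T_2(C)$ for some $C<\infty$.

\smallskip
(b) Otherwise, $\MP\notin T_p(C)$ for all $p>1$ and $C<\infty$. More precisely, there is a bounded function $\varphi$ with $\MP$-mean zero such that the measures $\md\MQ_\eps:=(1+\eps\varphi)\,\md\MP$ satisfy, as $\eps\downarrow0$,
$$
\CH(\MQ_\eps\mid\MP)=O(\eps^2),\qquad \eps^{-1}\CW_p(\MP,\MQ_\eps)\to\infty\quad\text{for every }p>1.
$$
\end{thm}

The range of $p$ in (b) is exact. Indeed, $\norm X$ has Gaussian tails, so $T_1$ holds with some constant by \cite[Theorem 2.3]{DGW}.

\begin{cor}\label{cor:skew}
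The law on $C([0,T],\BR)$ of skew Brownian motion with parameter $\theta\in(0,1)\setminus\{1/2\}$ satisfies no TCI inequality of order $p>1$.
\end{cor}

\begin{rmk}
The negative results concern the law of the whole process in the uniform norm. We make no claim about weaker norms, about a proper subset of the particles, or about infinite systems. The constants in Theorem~\ref{thm:CBP}(a) may depend on $N$, and we do not claim that the exponent $1/6$ is optimal.
\end{rmk}

\section{Proofs}

Both positive results use the Girsanov coupling of \cite{DGW}, in a form that does not require strong solutions.

\begin{lemma}\label{lem:coupling}
Let $\MP$ be the law of the solution of \eqref{eq:SDE}, and let $\CH(\MQ\mid\MP)<\infty$. On some filtered probability space there are a Brownian motion $B$ and adapted processes $X\sim\MQ$, $X'\sim\MP$ and $\gamma$ such that $\EE\int_0^T|\gamma|^2\,\md t\le2\CH(\MQ\mid\MP)$ and
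$$
\md X=b(X)\,\md t+a(X)^{1/2}(\md B+\gamma\,\md t),\qquad \md X'=b(X')\,\md t+a(X')^{1/2}\,\md B.
$$
\end{lemma}

\begin{proof}
On the canonical space, $W:=\int a(X)^{-1/2}(\md X-b(X)\,\md t)$ is a $\MP$-Brownian motion. By Girsanov's theorem under finite entropy \cite{Leo}, we have $W=B+\int\gamma\,\md t$, where $B$ is a $\MQ$-Brownian motion and $\gamma$ satisfies the stated bound. Given these objects, sample $X'$ from the kernel $\MP(X\in\cdot\mid W=w)$ at $w=B$. As in the proof of the Yamada--Watanabe theorem \cite[Section IX.1]{RY}, $B$ remains a Brownian motion in the joint filtration.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Use Lemma~\ref{lem:coupling} and put $V:=X-X'$. Let $\iota(t)$ be the indicator that $X(t)$ and $X'(t)$ lie in different cells. Then $V$ is absolutely continuous, and $|\dot V|\le C(\iota+|\gamma|)$. Consider the finite quantities
$$
I(t):=\EE\int_0^t|V|\,\iota\,\md s,\qquad J(t):=\EE\int_0^t(|V|^2+|\gamma|^2)\,\md s.
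$$
We have $\EE\sup_{s\le t}|V(s)|^2\le C(I(t)+J(t))$. By Gronwall's lemma, it suffices to prove $I\le CJ$.

Let $\mu\ge1$, $\zeta(v):=|v|^2/(1+|v|^2)$ and $\phi_\eps(y):=\exp(-\mu\sqrt{y^2+\eps^2})$. Then $|\nabla\zeta(v)|\le2|v|$ and $\zeta(v)\le|v|\wedge|v|^2$. Also $|\phi_\eps'|\le\mu$ and $\phi_\eps''\le\mu^2-\mu k_\eps$, where $k_\eps(y):=\phi_\eps(y)\eps^2(y^2+\eps^2)^{-3/2}$ tends weakly to $2\delta_0$. Apply It\^o's formula to the nonnegative process $\zeta(V)\int_0^1\phi_\eps(D_j(X'+\theta V))\,\md\theta$, which starts at zero. This gives
$$
\mu\,\EE\int_0^t\zeta(V)\int_0^1k_\eps\bigl(D_j(X'+\theta V)\bigr)\,\md\theta\,\md s\le CI(t)+C_\mu J(t),
$$
with constants independent of $\eps$, and with $C$ independent of $\mu$. If $H_j$ strictly separates $X$ from $X'$, the inner integral tends to $2/|n_j\cdot V|\ge2/|V|$. Use Fatou's lemma, sum over $j$, and note that $|v|\le\zeta(v)/|v|+|v|^2$. We obtain $\mu I\le CI+C_\mu J$, and it remains to take $\mu$ large.
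\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main}(b).} The proof has five steps. Only Step 2 uses the jump of $a$.

\medskip
\noindent\textbf{Step 1. The interface and its local time.}
Let $\MP_0$ be the law of the solution of \eqref{eq:SDE} with $b=0$. By Girsanov's theorem, $\MP$ and $\MP_0$ are equivalent, and $\md\MP/\md\MP_0\in L^2(\MP_0)$. We work on the canonical space under $\MP_0$, with expectation $\EE$ and $L^q$ norms $\norm\cdot_q$. Let $L_j^y$ be the jointly continuous local times of the martingale $D_j(X)$. By Tanaka's formula and the Burkholder--Davis--Gundy (BDG) inequality,
\begin{equation}\label{eq:LT}
\EE\bigl[(L^y_j(t)-L_j^y(s))^k\mid\CF_s\bigr]\le C_k(t-s)^{k/2},\qquad y\in\BR,\ s\le t,\ k\ge1.
\end{equation}

Choose one of the values that $a$ takes on cells. Let $U$ be the interior of the closure of the union of all cells with this value. Define
$$
A(t):=\int_0^t1_U(X(s))\,\md s,\qquad\lambda(\md t):=1_{\partial U}(X(t))\sum_j\md L^0_j(t).
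$$
Let $\varphi$ be $A(T)$ minus its $\MP$-mean. Then $\CH(\MQ_\eps\mid\MP)\le\eps^2T^2$. Both $U$ and its complement contain a cell, so the support theorem \cite[Section I.8]{Bass} gives
\begin{equation}\label{eq:var}
\Var_\MP A(T)>0.
\end{equation}

A \emph{face} is a connected component $\mathfrak f$ of a set $H_j\setminus\bigcup_{i\ne j}H_i$. Let $O_{\mathfrak f}$ be the component of $\BR^d\setminus\bigcup_{i\ne j}H_i$ that contains it. This open set consists of $\mathfrak f$ and two cells. Call $\mathfrak f$ an \emph{interface} if exactly one of these two cells lies in $U$. The matrix $a$ jumps across every interface. Every point of $\partial U$ lies on an interface or on at least two hyperplanes.

The next lemma is of a familiar type; compare \cite{IPBKF}.

\begin{lemma}\label{lem:corner}
Almost surely, $X(t)$ lies on an interface for $\lambda$-almost every $t$.
\end{lemma}

\begin{proof}
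Let $H_i\ne H_j$ intersect, and put $R:=(D_i(X)^2+D_j(X)^2)^{1/2}$. We must show that $\md L_j^0$ does not charge $\{R=0\}$. The planar martingale $(D_i(X),D_j(X))$ is uniformly elliptic. Hence It\^o's formula for $(R^2+\eps^2)^{1/2}$ yields $\EE\int_0^TR^{-1}\,\md t<\infty$. Since $\md\langle R\rangle\le C\,\md t$, the occupation formula and right continuity in the space variable show that the local time of $R$ at zero vanishes.

For a nonnegative continuous semimartingale $Y$, the process $\int1_{\{Y=0\}}\,\md Y$ is half its right local time at zero, and so is nondecreasing. Apply this to $R$ and to $R-|D_j(X)|$. Since the latter vanishes on $\{R=0\}$,
$$
0\le\int_0^T1_{\{R=0\}}\,\md\bigl(R-|D_j(X)|\bigr)=-\int_0^T1_{\{R=0\}}\,\md L^0_j.\qedhere
$$
\end{proof}

\noindent\textbf{Step 2. Patterns at a flat interface.}
Fix an interface $\mathfrak f\subset H_j$. Let $D=\pm D_j$, with the sign chosen so that $U\cap O_{\mathfrak f}=\{D>0\}\cap O_{\mathfrak f}$. Let $n:=\nabla D$, and let $a^+\ne a^-$ be the values of $a$ on the two sides.

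The \emph{model process} $\xi$ is the driftless diffusion in $\BR^d$ with matrix $a^\pm$ on the whole half-space $\{\pm D>0\}$. In this step only, we write $D(t):=D(\xi(t))$ and $A(t):=\int_0^t1_{\{D(s)>0\}}\,\md s$, and $L^y$ is the local time of $D$. The process $D$ is an oscillating Brownian motion \cite{KW} with variances $s_\pm^2:=n\cdot a^\pm n$. It is reversible with respect to the measure $m$ with density $s_\pm^{-2}$ on $\{\pm y>0\}$. The joint law of $D$ and $\xi-\xi(0)$ depends only on $y=D(0)$. We write $\EE_y$ for the corresponding expectation, and $\EE_m:=\int\EE_y\,m(\md y)$.

A \emph{pattern} consists of times $0<t_1<\dots<t_k=\tau$ and a function $f\in C_b^2(\BR^k\times\BR^d)$ such that
\begin{equation}\label{eq:pattern}
f(0,w)=f((t_1,\dots,t_k),w)=0\quad\text{for all }w.
\end{equation}
With $u:=(A(t_1),\dots,A(t_k))$ and $w:=\xi(\tau)-\xi(0)$, define
\begin{equation}\label{eq:kappa}
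\kappa(f):=\EE_m\sum_{i=1}^k\partial_{u_i}f(u,w)\,L^0(t_i),\qquad\nu(f):=\EE_m|\nabla_wf(u,w)|.
\end{equation}
Both integrands vanish unless $D$ hits zero by time $\tau$. This event has finite $\EE_m$-measure, and on it $|w|$ and $L^0(\tau)$ have finite moments of all orders.

\begin{lemma}\label{lem:pattern}
For every $\delta>0$ there is a pattern with $\kappa(f)=1$ and $\nu(f)\le\delta$.
\end{lemma}

\begin{proof}
By homogeneity, it suffices to make $\kappa\ne0$ and $\nu/|\kappa|$ arbitrarily small. We may use smooth functions $f$ which satisfy \eqref{eq:pattern} and are polynomials in $w$. Indeed, $u$ is bounded, and by dominated convergence a distant smooth cutoff changes $\kappa$ and $\nu$ as little as we wish.

\smallskip
\emph{Case 1: $s_+\ne s_-$.} Take $k=1$, $t_1=1$ and $f(u,w)=u(1-u)$. Then $\nu=0$ and
$$
\kappa=-\EE_m\Bigl[L^0(1)\int_0^1\sgn D(s)\,\md s\Bigr].
$$
Approximate $L^0(1)$ by $(2\eps)^{-1}\int_0^11_{\{|D|<\eps\}}\,\md\langle D\rangle$ and use reversibility. This gives
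$$
\kappa=-\int_0^1\!\!\int_0^1\EE_0\sgn D(|t-s|)\,\md s\,\md t=\frac{s_+-s_-}{s_++s_-}\ne0,
$$
because $D(t)$, started at zero, is positive with probability $s_-/(s_++s_-)$; see \cite{KW}.

\smallskip
In the two remaining cases $s_+=s_-$. Dividing $D$ by this number changes $\nu/|\kappa|$ by a fixed factor. So we may assume that $D$ is a standard Brownian motion and $m$ is Lebesgue measure. For a vector $e$ not parallel to $n$, L\'evy's characterization gives
$$
S:=e\cdot w=\int_0^\tau c(D)\,\md D+\int_0^\tau v(D)^{1/2}\,\md B,
$$
where $B$ is a Brownian motion independent of $D$, and $c,v$ take constant values $c_\pm\in\BR$, $v_\pm>0$ on the two half-lines.

We take $f=z(u)S^l$ with $l\in\{1,2\}$. Regard $Z=z(u)$ and $\Psi=\EE[S^l\mid D]$ as functionals $Z[D]$, $\Psi[D]$ of the path $D$. The derivative of $\int_0^t1_{\{D+\eta>0\}}\,\md s$ in $\eta$ is $L^{-\eta}(t)$. Hence
\begin{equation}\label{eq:shift}
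\kappa=\frac{\md}{\md\eta}\Big|_{\eta=0}\EE_m\bigl[Z[D+\eta]\,\Psi[D]\bigr]=\frac{\md}{\md\eta}\Big|_{\eta=0}\EE_m\bigl[Z[D]\,\Psi[D-\eta]\bigr].
\end{equation}
The second equality is translation invariance. To justify the first, note that for $|\eta|\le1$ the difference quotients are bounded in $L^2$, and vanish outside the event, of finite measure, that $D$ visits $[-1,1]$ by time $\tau$.

\smallskip
\emph{Case 2: $a^+n=a^-n$.} Choose $e$ with $e\cdot a^+e\ne e\cdot a^-e$. After adding a multiple of $n$ to $e$, we have $c_\pm=0$ and $v_+\ne v_-$. Take $\tau=1$ and $l=2$. Then $\Psi=v_-+(v_+-v_-)A(1)$, and \eqref{eq:shift} gives
$$
\kappa=-(v_+-v_-)\,\EE_m[ZL^0(1)],\qquad\text{while}\qquad\nu\le C\,\EE_m|Z|.
$$
The path of $A$ determines the zero set of $D$, and the zero set determines $L^0$. Given $M>0$, we can therefore approximate $1_{\{L^0(1)>M\}}$, in measure on the event that $D$ hits zero by time $1$, by smooth $[0,1]$-valued functions $z_0(u)$ of finitely many values of $A$. Put $Z:=A(1)(1-A(1))z_0(u)$, so that \eqref{eq:pattern} holds. The event $\{L^0(1)>M\}$ has positive measure, and $0<A(1)<1$ almost everywhere on it. A close enough approximation thus gives $\EE_m[ZL^0(1)]\ge\frac M2\EE_mZ>0$. Hence $\nu/|\kappa|\le C/M$.

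\smallskip
\emph{Case 3: $s_+=s_-$ and $a^+n\ne a^-n$.} This is the case that arises for competing particles. Choose $e$ with $c_+\ne c_-$. After scaling $e$ and adding a multiple of $n$, we have $c_\pm=\pm1$. Take $l=1$ and $t_i=i$ for $i\le k$, where $k\ge4$. With $y_i:=A(i)-A(i-1)$, put
$$
Z:=\sum_{i=2}^{k-1}Z_i,\qquad Z_i:=(1-y_{i-1})\,y_i\,(1-y_{i+1})-y_{i-1}(1-y_i)\,y_{i+1}.
$$
Then \eqref{eq:pattern} holds. We claim that
\begin{equation}\label{eq:case3}
\kappa\ge c(k-3),\qquad\nu\le Ck^{3/4}(\log k)^{1/2},
\end{equation}
which proves the lemma upon letting $k\to\infty$.

By Tanaka's formula, $\Psi[D-\eta]=|D(k)-\eta|-|D(0)-\eta|-L^\eta(k)$. Reversing time on $[0,k]$ preserves both $\EE_m$ and $Z$. So the first two terms cancel in \eqref{eq:shift}, and
$$
\kappa=-\sum_{i=2}^{k-1}\frac{\md}{\md\eta}\Big|_{\eta=0}\EE_m[Z_iL^\eta(k)].
$$
Now $Z_i$ is the integral, over $(s_1,s_2,s_3)\in[i-2,i-1]\times[i-1,i]\times[i,i+1]$, of
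$$
1_{\{x_1<0,\ x_2>0,\ x_3<0\}}-1_{\{x_1>0,\ x_2<0,\ x_3>0\}},\qquad x_j:=D(s_j).
$$
Given $x_1,x_2,x_3$, the path consists of two Brownian bridges and two Brownian motions, one of which runs backward from $s_1$. Let $p_t$ be the heat kernel and let $\ell_t(x):=\EE|x+B(t)|-|x|$. The conditional expectation of $L^\eta(k)$ equals
$$
\ell_{s_1}(x_1-\eta)+\ell_{k-s_3}(x_3-\eta)+\sum_{j=1}^2\frac1{p_{s_{j+1}-s_j}(x_{j+1}-x_j)}\int_{|x_j-\eta|+|x_{j+1}-\eta|}^\infty p_{s_{j+1}-s_j}(y)\,\md y.
$$
Here we used $\int_0^tp_s(x)p_{t-s}(x')\,\md s=\int_{|x|+|x'|}^\infty p_t(y)\,\md y$, which follows by Laplace transform in $t$. Each term is $2$-Lipschitz in $\eta$, so we may differentiate under $\EE_m$.

When the signs alternate, the two bridge terms are constant for $\eta$ near zero. For the other two terms,
$$
\partial_\eta\ell_t(x-\eta)\big|_{\eta=0}=\sgn(x)\,\pi_t(x),\qquad\pi_t(x):=\mathbf P(|B(t)|>|x|).
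$$
Thus the $i$th term of $\kappa$ is the integral over $(s_1,s_2,s_3)$ of
$$
\EE_m\bigl[\pi_{s_1}(x_1)+\pi_{k-s_3}(x_3);\ \text{the signs of }x_1,x_2,x_3\text{ alternate}\bigr].
$$
This is nonnegative. For $i\ge3$ we have $\pi_{s_1}\ge\pi_1$, so by stationarity the $i$th term is at least a positive constant independent of $i$ and $k$. This is the first half of \eqref{eq:case3}.

For the second half, note that $|Z_i|\le1$ and $\EE_m|Z_i|\le C$. The function $h(y):=\EE_yZ_2$ is odd and has Gaussian decay. Therefore
$$
\sup|p_t*h|\le\sup|p_t'|\int|y\,h(y)|\,\md y\le C/t.
$$
The Markov property at time $i+1$ gives $|\EE_mZ_iZ_j|\le C/(j-i-3)$ for $j\ge i+4$. Hence $\EE_mZ^2\le Ck\log k$. Finally, $Z$ vanishes unless $D$ hits zero by time $k$, an event of measure $C\sqrt k$. By the Cauchy--Schwarz inequality, $\nu=|e|\,\EE_m|Z|\le Ck^{3/4}(\log k)^{1/2}$.
\end{proof}

\noindent\textbf{Step 3. Sliding a small pattern along the path.}
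We return to the process $X$. Fix an interface $\mathfrak f$, a pattern $f$, and $\psi\in C_c^\infty(O_{\mathfrak f})$ with $0\le\psi\le1$. For small $r>0$ and $s\le T_r:=T-r^2\tau$, put
$$
u_s:=\Bigl(\frac{A(s+r^2t_i)-A(s)}{r^2}\Bigr)_{i\le k},\qquad w_s:=\frac{X(s+r^2\tau)-X(s)}r.
$$
Define a \emph{window functional} $G_r$, and two quantities that will describe its gradient:
\begin{align*}
G_r&:=\int_0^{T_r}\psi(X(s))f(u_s,w_s)\,\md s,\\
\alpha_r(t)&:=\frac1{r^2}\int_0^{T_r}\psi(X(s))\sum_i\partial_{u_i}f(u_s,w_s)\,1_{\{s\le t\le s+r^2t_i\}}\,\md s,\\
\beta_r&:=\int_0^{T_r}\Bigl(|\nabla\psi(X(s))|\,|f(u_s,w_s)|+\frac2r\psi(X(s))|\nabla_wf(u_s,w_s)|\Bigr)\md s.
\end{align*}
The function $\alpha_r$ is continuous in $t$, and is bounded by a constant independent of $r$.

The next lemma is a law of large numbers of the kind proved by Jacod \cite{Jacod} for discretely sampled diffusions.

\begin{lemma}\label{lem:LLN}
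As $r\to0$:
\begin{itemize}
\item[(i)] $G_r\to0$ boundedly and almost surely;
\item[(ii)] $\int_0^t\alpha_r\,\md\lambda\to\kappa(f)\int_0^t\psi(X)\,\md\lambda$ in probability, for every $t\le T$;
\item[(iii)] $\beta_r\to2\nu(f)\int_0^T\psi(X)\,\md\lambda$ in $L^q$, for every $q<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
For almost every $s$, the point $X(s)$ lies in a cell, and then $f(u_s,w_s)=0$ for small $r$ by \eqref{eq:pattern}. This proves (i), and disposes of the term with $\nabla\psi$ in $\beta_r$.

Let $\Xi_s$ be either
$$
\sum_i\partial_{u_i}f(u_s,w_s)\,r^{-1}\lambda([s,s+r^2t_i])\qquad\text{or}\qquad|\nabla_wf(u_s,w_s)|.
$$
Let $h(y)$ be the $\EE_y$-expectation of the corresponding integrand in \eqref{eq:kappa}. We claim that
\begin{equation}\label{eq:LLN}
\frac1r\int_0^{t\wedge T_r}\psi(X(s))\,\Xi_s\,\md s\longrightarrow\int h\,\md m\int_0^t\psi(X)\,\md\lambda\quad\text{in probability}.
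\end{equation}

Suppose that $X(s)\in\supp\psi$, and write $D_s:=D(X(s))$. Then $\Xi_s$ vanishes unless $X$ reaches $\partial U$ during $[s,s+r^2\tau]$, which requires a displacement of at least $c|D_s|$. The exponential martingale inequality and \eqref{eq:LT} give
$$
\EE\bigl[|\Xi_s|+\Xi_s^2\mid\CF_s\bigr]\le Ce^{-cD_s^2/r^2}.
$$
In the same way, $|h(y)|\le Ce^{-cy^2}$. By the occupation formula and \eqref{eq:LT},
\begin{equation}\label{eq:potential}
\frac1r\,\EE\Bigl[\int_t^{T_r}\psi(X(s))\bigl(|\Xi_s|+\Xi_s^2+h(D_s/r)^2\bigr)\md s\,\Big|\,\CF_t\Bigr]\le C,\qquad t\le T_r.
\end{equation}

Given $\CF_s$, the process $X(s+\cdot)$ stopped on leaving $O_{\mathfrak f}$ has the law of the stopped model process, because the martingale problem of the model is well posed \cite[Chapter 6]{SV}. It leaves $O_{\mathfrak f}$ within time $r^2\tau$ with probability $O(e^{-c/r^2})$. By the scale invariance of the model and the Cauchy--Schwarz inequality, the variable $\eta_s:=\psi(X(s))(\Xi_s-h(D_s/r))$ satisfies $|\EE[\eta_s\mid\CF_s]|\le Ce^{-c/r^2}$. It is also $\CF_{s+r^2\tau}$-measurable. Hence, by \eqref{eq:potential},
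$$
\EE\Bigl(\frac1r\int_0^{t\wedge T_r}\eta_s\,\md s\Bigr)^2\le2\tau\int_0^{T_r}\EE\eta_s^2\,\md s+o(1)\longrightarrow0.
$$
Let $L^y$ now denote the local time of $D(X)$. The occupation formula gives
$$
\frac1r\int_0^{t\wedge T_r}\psi(X(s))h(D_s/r)\,\md s=\int h(y)\Bigl(\int_0^{t\wedge T_r}\psi(X)\,\md L^{ry}\Bigr)m(\md y).
$$
By joint continuity of local time, this converges almost surely to the right side of \eqref{eq:LLN}, since $\psi(X)\,\md L^0=\psi(X)\,\md\lambda$. The claim is proved.

For the first choice of $\Xi$, the left side of \eqref{eq:LLN} differs from $\int_0^t\alpha_r\,\md\lambda$ by at most $C\lambda([t-r^2\tau,t+r^2\tau])$, by Fubini's theorem. This proves (ii).

The second choice gives (iii) in probability, and it remains to bound moments. In this case $\Xi$ is bounded and nonnegative. The increasing process $Y(t):=r^{-1}\int_0^t\psi(X)\Xi\,\md s$ is adapted to $(\CF_{t+r^2\tau})$ and grows by at most $Cr$ over an interval of length $r^2\tau$. So \eqref{eq:potential} gives $\EE[Y(T_r)-Y(t)\mid\CF_{t+r^2\tau}]\le C$. Writing $Y(T_r)^l$ as $l!$ times an iterated integral and conditioning successively, we get $\EE Y(T_r)^l\le l!\,C^l$ for every $l$.
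\end{proof}

\noindent\textbf{Step 4. A bound by the gradient.}
Suppose that the assertion of the theorem is false. Since $\CW_p$ increases with $p$, there is then a $p\in(1,2]$ with
\begin{equation}\label{eq:contra}
\liminf_{\eps\downarrow0}\eps^{-1}\CW_p(\MP,\MQ_\eps)<\infty.
\end{equation}
Put $p':=p/(p-1)$ and $q:=2p'$.

\begin{lemma}\label{lem:gradient}
Under \eqref{eq:contra}, there is a constant $C_0$ with the following property. Let $G$ be a finite linear combination, with nonnegative coefficients, of window functionals with arbitrary $\mathfrak f,f,\psi,r$. Let $\alpha$ and $\beta$ be the same combinations of the corresponding $\alpha_r$ and $\beta_r$. Then
\begin{equation}\label{eq:gradient}
\Cov_\MP\bigl(A(T),A(T)-G\bigr)\le C_0\Bigl\lVert\int_0^T|1-\alpha|\,\md\lambda+\beta\Bigr\rVert_q.
\end{equation}
\end{lemma}

\begin{proof}
We first linearize, in the manner of \cite{OV}. Let $\Phi$ be a bounded functional on path space whose Fr\'echet derivative is bounded and Lipschitz. Denote the dual norm of this derivative by $|\nabla\Phi|$. As $1<p\le2$,
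$$
\Phi(x')-\Phi(x)\le|\nabla\Phi|(x)\,\norm{x'-x}+C_\Phi\norm{x'-x}^p.
$$
Integrating against an optimal coupling of $\MP$ and $\MQ_\eps$, we find
$$
\eps\Cov_\MP(A(T),\Phi)\le\norm{\,|\nabla\Phi|\,}_{L^{p'}(\MP)}\CW_p(\MP,\MQ_\eps)+C_\Phi\CW_p(\MP,\MQ_\eps)^p.
$$
Divide by $\eps$, use \eqref{eq:contra} and $p>1$, and pass from $\MP$ to $\MP_0$ by the Cauchy--Schwarz inequality. With $C$ independent of $\Phi$, this gives
\begin{equation}\label{eq:linear}
\Cov_\MP(A(T),\Phi)\le C\norm{\,|\nabla\Phi|\,}_q.
\end{equation}

Let $\chi_\eps$ be a smooth mollification of $1_U$ at scale $\eps$. Replace $1_U$ by $\chi_\eps$ in the definitions of $A,G,\alpha,\beta$, and mark the results with a superscript $\eps$. Then \eqref{eq:linear} applies to $\Phi^\eps:=A^\eps(T)-G^\eps$. The chain rule gives
$$
|\nabla\Phi^\eps|\le\int_0^T|1-\alpha^\eps(t)|\,|\nabla\chi_\eps(X(t))|\,\md t+\beta^\eps.
$$
Almost surely, $A^\eps\to A$ uniformly. Hence $\Phi^\eps\to A(T)-G$, $\beta^\eps\to\beta$, and $\alpha^\eps\to\alpha$ uniformly in $t$, all boundedly.

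For $\eps\le\delta$, ellipticity and the occupation formula give
$$
|\nabla\chi_\eps(X(t))|\,\md t\le C\,1_{\{\dist(X(t),\partial U)\le\delta\}}\sum_j\frac1{2\eps}\int_{-\eps}^\eps\md L_j^y(t)\,\md y.
$$
The averaged measures on the right converge weakly to $\md L_j^0$, almost surely. The indicator is upper semicontinuous in $t$. Letting $\eps\to0$ and then $\delta\to0$, we conclude that
$$
\limsup_{\eps\to0}|\nabla\Phi^\eps|\le C\int_0^T|1-\alpha|\,\md\lambda+\beta,
$$
where $C$ does not depend on $G$. By \eqref{eq:LT}, all moments of $|\nabla\Phi^\eps|$ are bounded in $\eps$. So \eqref{eq:gradient} follows from \eqref{eq:linear} and the reverse Fatou lemma.
\end{proof}

\noindent\textbf{Step 5. Averaging over scales.}
Fix $\delta>0$. For each of the finitely many interfaces $\mathfrak f$, choose a pattern as in Lemma~\ref{lem:pattern} and a cutoff $\psi_{\mathfrak f}$ as in Step 3. Consider the finite measure $\MP_0(\md\omega)\lambda(\omega,\md t)$. Functions of the form $Y(\omega)1_{[0,t]}$, with $Y$ bounded, span a dense subspace of its $L^2$ space. Since the $\alpha_r$ are uniformly bounded, Lemma~\ref{lem:LLN}(ii) shows that $\alpha_r\to\psi_{\mathfrak f}(X)$ weakly in this space.

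We pass to strong convergence by Mazur's lemma, as is customary in the theory of relaxed gradients \cite{Cheeger}. It provides convex combinations $\alpha_{\mathfrak f,n}$ of the functions $\alpha_r$, $r\le1/n$, which converge in norm to $\psi_{\mathfrak f}(X)$. Thus $\int_0^T|\alpha_{\mathfrak f,n}-\psi_{\mathfrak f}(X)|\,\md\lambda\to0$ in $L^1$. This convergence also holds in $L^q$, because these variables are dominated by a multiple of $\lambda([0,T])$.

Let $G_{\mathfrak f,n}$ and $\beta_{\mathfrak f,n}$ be the same convex combinations of the $G_r$ and $\beta_r$. They retain the limits in Lemma~\ref{lem:LLN}(i) and (iii). Apply Lemma~\ref{lem:gradient} to $G=\sum_{\mathfrak f}G_{\mathfrak f,n}$ and let $n\to\infty$. On $\partial U$, the function $\psi_{\mathfrak f}$ vanishes outside $\mathfrak f$, so $\sum_{\mathfrak f}\psi_{\mathfrak f}\le1$ there. We obtain
$$
\Var_\MP A(T)\le C_0\Bigl\lVert\int_0^T\Bigl(1-\sum_{\mathfrak f}\psi_{\mathfrak f}(X)\Bigr)\md\lambda\Bigr\rVert_q+2C_0\delta\,\norm{\lambda([0,T])}_q.
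$$
Let $\delta\to0$ and $\psi_{\mathfrak f}\uparrow1_{O_{\mathfrak f}}$. By Lemma~\ref{lem:corner}, the right side tends to zero. This contradicts \eqref{eq:var} and completes the proof of Theorem~\ref{thm:main}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:skew}]
Let $X$ be skew Brownian motion with parameter $\theta$. Then $(1-\theta)X^+-\theta X^-$ solves \eqref{eq:SDE} with $d=1$, $b=0$, and $a$ equal to $(1-\theta)^2$ on the positive half-line and to $\theta^2$ on the negative one. Lipschitz maps preserve TCI inequalities up to a constant \cite[Lemma 2.1]{DGW}. So a TCI inequality of order $p>1$ for $X$ would contradict Theorem~\ref{thm:main}(b).
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:CBP}.}
\textbf{Proof of (a).} Equation \eqref{eq:CBP} is \eqref{eq:SDE} for the hyperplanes $\{x_i=x_j\}$, with $b_i(x)=g_{r_i(x)}$ and $a(x)=\diag(\sigma^2_{r_i(x)})$. This matrix is the same on all cells exactly when (iii) holds. Now apply Theorem~\ref{thm:main}.

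\medskip
\noindent\textbf{Proof of (b).} From now on, constants depend only on $K$ and $T$, and $\EE$ refers to the system with its drift. The symbols $\norm\cdot_2$, $\norm\cdot_\infty$ and $\langle\cdot,\cdot\rangle$ refer to functions on $\BR$. As in \cite{KS}, we compare relative ranks with a Lipschitz function of the position. A deterministic function would leave an error of order one in \eqref{eq:defect}. We therefore use a random one, which also follows the low-frequency fluctuations of the empirical distribution.

\begin{lemma}\label{lem:rank}
Let $x'\in\BR^N$, and let $\phi$ be a $\rho$-Lipschitz function with $F_{x'}-\phi\in L^2(\BR)$. Then
$$
N^{-1}|r(x)-r(x')|\le2\rho|x-x'|+2\sqrt{N\rho}\,\norm{F_{x'}-\phi}_2\qquad\text{for all }x\in\BR^N.
$$
\end{lemma}

\begin{proof}
The function $h:=F_{x'}-\phi$ vanishes at $\pm\infty$, so the total increment of $h^3/3$ is zero. Separating its jumps from its continuous part, and writing $x'_{(k)}$ for the order statistics, we get
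$$
\sum_k\int_{(k-1)/N}^{k/N}\bigl(s-\phi(x'_{(k)})\bigr)^2\,\md s=\int h^2\phi'\,\md y\le\rho\norm h_2^2.
$$
Put $\omega(x)^2:=\sum_k\bigl((k-\frac12)/N-\phi(x_{(k)})\bigr)^2$. By Jensen's inequality, $\omega(x')^2\le N\rho\norm h_2^2$. Sorting is $1$-Lipschitz, so $\omega(x)\le\omega(x')+\rho|x-x'|$. Finally, $N^{-1}|r(x)-r(x')|\le\omega(x)+\rho|x-x'|+\omega(x')$.
\end{proof}

\begin{lemma}\label{lem:regular}
Under Assumption~\ref{asmp}, let $X$ solve \eqref{eq:CBP}. There is a nonnegative process $\Delta$, a function of $X$, such that $\EE\int_0^T\Delta^2\,\md t\le CN^{-1/6}$ and
$$
N^{-1}|r(z)-r(X(t))|\le C|z-X(t)|+\Delta(t),\qquad z\in\BR^N,\ t\le T.
$$
\end{lemma}

\begin{proof}
\emph{The deterministic profile.} Choose smooth functions $\Sigma,\Gamma$ on $\BR$, affine near $\pm\infty$, such that for $0\le k\le N$,
$$
\Sigma\Bigl(\frac kN\Bigr)=\frac1N\sum_{l\le k}\sigma_l^2,\quad\Gamma\Bigl(\frac kN\Bigr)=\frac1N\sum_{l\le k}g_l,\qquad c\le\Sigma'\le C,\quad|\Sigma''|+|\Gamma'|\le C.
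$$
For $\Gamma'$, place one bump in each interval $((k-1)/N,k/N)$. For $\Sigma'$, mollify the step function with values $\sigma_k^2$ at scale $\delta/N$, and restore its integral over each interval by a bump of height $O(\delta/N)$. A small $\delta=\delta(K)$ keeps it bounded below.

After mollifying $F^0$, we may assume that it is smooth with bounded derivatives and that $\norm{F_x-F^0}_2^2\le2K/N$. The uniformly parabolic problem
$$
\partial_tF=\tfrac12\Sigma(F)_{yy}-\Gamma(F)_y,\qquad F(0,\cdot)=F^0,
$$
has a smooth solution with bounded derivatives \cite[Chapter V, Theorem 8.1]{LSU}, and $0\le F\le1$. The flux $J:=\frac12\Sigma(F)_y-\Gamma(F)$ solves $\partial_tJ=\frac12(\Sigma'(F)J_y)_y-\Gamma'(F)J_y$. By the maximum principle, $|J|\le\sup|J(0,\cdot)|\le C$. Hence $|\partial_yF|\le\rho$ for some $\rho=\rho(K)\ge1$.

\smallskip
\emph{An energy identity.} Put $u(t):=F_{X(t)}-F(t,\cdot)$. We first check that $\sup_t\EE\norm{u(t)}_2^2<\infty$. We have $\norm{F_{X(t)}-F_x}_2^2\le N^{-1}\sum_i|X_i(t)-x_i|$. The Feynman--Kac formula writes $F(t,y)$ as the mean of $F^0$ at a random displacement of $y$ with uniformly Gaussian tails. Since $F^0$ is monotone and $F^0-1_{[0,\infty)}\in L^2$, it follows that $F(t,\cdot)-1_{[0,\infty)}$ is bounded in $L^2$, as required.

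Write $\delta\Sigma:=\Sigma(F_X)-\Sigma(F)$ and $\delta\Gamma:=\Gamma(F_X)-\Gamma(F)$. Apply It\^o's formula to $N^{-1}\sum_i\int_{X_i}^\infty\phi$ for test functions $\phi$. In the sense of distributions, this gives
$$
\md u=\bigl[\tfrac12(\delta\Sigma)_{yy}-(\delta\Gamma)_y\bigr]\md t-\frac1N\sum_i\sigma_{r_i(X)}\,\delta_{X_i}\,\md W_i.
$$
For $\mu\ge1$, let $R_\mu:=(\mu-\partial_y^2)^{-1}$, with kernel $e^{-\sqrt\mu|y|}/(2\sqrt\mu)$, and let $\CE_\mu:=\langle u,R_\mu u\rangle$. Such $H^{-1}$ energies are the standard tool for porous medium equations. It\^o's formula for the squared norm in the triple $L^2\subset H^{-1}\subset H^{-2}$ (see \cite{KR}) gives
\begin{equation}\label{eq:energy}
\md\CE_\mu=\Bigl[\langle\delta\Sigma,(R_\mu u)''\rangle+2\langle\delta\Gamma,(R_\mu u)'\rangle+\frac{\sum_k\sigma_k^2}{2\sqrt\mu N^2}\Bigr]\md t+\md M_\mu,
\end{equation}
where $\md M_\mu=-\frac2N\sum_i\sigma_{r_i(X)}(R_\mu u)(X_i)\,\md W_i$. Since $|u|\le1$, the process $M_\mu$ is a martingale.

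\smallskip
\emph{The size of $u$.} Take $\mu=1$. We have $(R_1u)''=R_1u-u$, $\langle\delta\Sigma,u\rangle\ge c\norm u_2^2$ and $|\delta\Sigma|+|\delta\Gamma|\le C|u|$. Also,
$$
\norm{R_1u}_\infty^2\le\norm{R_1u}_2^2+\norm{(R_1u)'}_2^2=\CE_1.
$$
So \eqref{eq:energy} yields
$$
\md\CE_1+c\norm u_2^2\,\md t\le C(\CE_1+N^{-1})\,\md t+\md M_1,\qquad\md\langle M_1\rangle\le CN^{-1}\CE_1\,\md t,
$$
with $\CE_1(0)\le C/N$. By the BDG and Gronwall inequalities,
\begin{equation}\label{eq:moments}
\EE\Bigl(N\sup_{t\le T}\CE_1+N\int_0^T\norm u_2^2\,\md t\Bigr)^{12}\le C.
\end{equation}
The function $y\mapsto u(y)+\rho y$ is nondecreasing. So if $|u(y)|=\delta$ at some point, then $u$ has constant sign and $|u|\ge\delta/2$ on an interval of length $\delta/(2\rho)$. Testing $u$ against a tent function on this interval shows that $\norm u_\infty^5\le C\CE_1$. By \eqref{eq:moments}, the event
$$
\mathcal B:=\Bigl\{\sup_{t\le T}\norm{u(t)}_\infty>N^{-1/6}\Bigr\}
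$$
has probability at most $CN^{-2}$.

\smallskip
\emph{The high frequencies of $u$.} Now take $\mu=N^{1/3}$, and split $u=v+h$ with $v:=\mu R_\mu u$. Then
$$
(R_\mu u)''=-h=v''/\mu,\qquad\norm v_2\le\norm u_2,\qquad\norm{v'}_l\le\sqrt\mu\,\norm u_l\quad(l=2,\infty).
$$
The function $\theta:=\Sigma'(F)$ satisfies $\theta\ge c$, $|\theta_y|\le C$ and $|\delta\Sigma-\theta u|\le Cu^2$. Integration by parts gives
$$
\langle\theta u,(R_\mu u)''\rangle=-\langle\theta h,h\rangle-\mu^{-1}\langle\theta v'+\theta_yv,v'\rangle\le-c\norm h_2^2+C\mu^{-1/2}\norm u_2^2.
$$
The remainder $\delta\Sigma-\theta u$ contributes at most $\frac c2\norm h_2^2+C\norm u_\infty^2\norm u_2^2$ to \eqref{eq:energy}. The term with $\delta\Gamma$ contributes at most $C\mu^{-1/2}\norm u_2^2$. Also, $\CE_\mu(0)\le C/(\mu N)$. Taking expectations in \eqref{eq:energy}, we obtain
$$
\EE\int_0^T\norm h_2^2\,\md t\le\frac C{\sqrt\mu N}+C\,\EE\Bigl[\bigl(\mu^{-1/2}+N^{-1/3}+1_{\mathcal B}\bigr)\int_0^T\norm u_2^2\,\md t\Bigr]\le CN^{-7/6},
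$$
by \eqref{eq:moments} and the Cauchy--Schwarz inequality.

Outside $\mathcal B$, the function $\phi:=F+v$ is $(\rho+1)$-Lipschitz and $F_X-\phi=h$, so Lemma~\ref{lem:rank} applies. On $\mathcal B$ we use the trivial bound $N^{-1}|r(z)-r(X(t))|\le\sqrt N$. Thus $\Delta:=2\sqrt{N(\rho+1)}\,\norm h_2+\sqrt N\,1_{\mathcal B}$ has the required properties.
\end{proof}

We can now prove \eqref{eq:defect}. Take the coupling of Lemma~\ref{lem:coupling}, put $V:=X-X'$, and apply Lemma~\ref{lem:regular} to $X'$. By Assumption~\ref{asmp},
$$
\sum_i\bigl(\sigma_{r_i(X)}-\sigma_{r_i(X')}\bigr)^2\le K^2N^{-2}|r(X)-r(X')|^2\le C(|V|^2+\Delta^2).
$$
The sequence $\tilde g_k:=g_k-Kk/N$ is nonincreasing. The rearrangement inequality therefore gives $\sum_iV_i(\tilde g_{r_i(X)}-\tilde g_{r_i(X')})\le0$, as in \cite{PSa}. Hence
$$
V\cdot(b(X)-b(X'))\le KN^{-1}|V|\,|r(X)-r(X')|\le C(|V|^2+\Delta^2).
$$
Apply It\^o's formula to $|V|^2$, followed by the BDG and Gronwall inequalities. This yields
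$$
\CW_2(\MP,\MQ)^2\le\EE\norm V^2\le C\,\EE\int_0^T(|\gamma|^2+\Delta^2)\,\md t\le C\bigl(\CH(\MQ\mid\MP)+N^{-1/6}\bigr).
$$

It remains to deduce $T_1$. Keep this last constant $C$, and let $\Phi$ be $1$-Lipschitz with $\MP$-mean zero. The variational formula for entropy gives
$$
\log\int e^{s\Phi}\,\md\MP\le\sup_{H\ge0}\bigl(|s|\sqrt{C(H+1)}-H\bigr)\le1+Cs^2/4.
$$
For $|s|\ge s_0:=2/\sqrt C$, the right side is at most $Cs^2/2$. For $|s|\le s_0$, the exponential series gives
$$
\int e^{s\Phi}\,\md\MP\le1+\frac{s^2}{s_0^2}\int e^{s_0|\Phi|}\,\md\MP\le1+\frac{e^2Cs^2}2.
$$
Thus $\int e^{s\Phi}\,\md\MP\le\exp(e^2Cs^2/2)$ for all $s$. By the Bobkov--G\"otze criterion \cite{BG}, this means that $\MP\in T_1(e^2C)$. \qed

\end{document}
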